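# A Two-Fifths Law for Preconditioning in Gaussian Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned Riemannian gradient descent (PRGD) reweights rows and columns in order to lower the condition number of the sensing operator on a tangent space of the rank-$r$ manifold. We determine, up to constant factors, how much this can achieve for Gaussian measurements on the tangent space at the unknown matrix. Let $n$ be the larger side of the matrix and $d$ the dimension of the manifold, and let the number of measurements lie between $(1+\epsilon)d$ and a fixed power of $d$. For large $n$ and every rank, with high probability, the best row and column weights reduce the logarithm of the condition number by a fraction $\Theta((nr^2)^{-2/5})$. For the best Kronecker metric, of the kind used by Shampoo, the fraction is $\Theta(r^{-4/5})$. In both cases the metric may be chosen with full knowledge of the data. More generally, a fixed, quadratically parametrized family of metrics with $K\ge\sqrt d$ parameters that satisfies a covering condition gains at most $O((K/d^2)^{2/5})$. The matching examples are explicit and act on the rows only.

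**AMS subject classifications.** 15A12, 15A83, 60B20, 65F08, 90C26

## 1 Introduction

This paper concerns the recovery of a rank-$r$ matrix $X\in\mathbb R^{n_1\times n_2}$ from the measurements
$$y=\mathcal AX,\qquad (\mathcal AZ)_i=\langle A_i,Z\rangle,\quad i=1,\dots,m.$$
A standard approach minimizes $\frac12\|\mathcal AZ-y\|_2^2$ over the manifold of rank-$r$ matrices, which has dimension $d=r(n_1+n_2-r)$. Riemannian gradient descent (RGD) does so at a low cost per step [21, 22]. Near $X$, its speed is set by the *restricted condition number*, the condition number of $\mathcal A^*\mathcal A$ compressed to the tangent space at $X$.

Other obstacles are by now well understood. The condition number $\kappa$ of $X$ can be removed from the convergence rate by using the embedded geometry or by scaling the factors [19, 22]. For Gaussian measurements, $m\gtrsim\kappa^2d$ suffices for several non-convex methods [15, 18, 23]. When $m$ is proportional to $d$, however, the restricted condition number stays bounded away from one. The Gauss–Newton method [23] removes its effect at the price of a $d$-dimensional least-squares problem in each step.

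Bian, Cai and Zhang [3] proposed a much cheaper remedy. Their PRGD uses a metric $\langle LZR,Y\rangle$ in which $L$ and $R$ are diagonal and computed from the gradient. It simplifies Shampoo [8], where $L$ and $R$ are full matrices. They set the goal of minimizing the restricted condition number over the metric, prove linear convergence under the restricted isometry property, and report large speedups in experiments. Their theorem does not show that the new metric is better conditioned than the canonical one.

For a given matrix, the best structured preconditioner can be approximated, computed or certified [6, 11, 14, 17, 20]. These works do not give the size of the improvement for a random sensing operator. The closest rigorous result we know is due to Montanari and Sen [16]; see also [13]. In dual form, it says that a traceless diagonal perturbation cannot lower the top eigenvalue of a Gaussian orthogonal matrix to leading order. For that problem, non-rigorous arguments and simulations in the physics of vector spin glasses point to a finite-size exponent $2/5$ [1, 2, 9]. This leaves the following question.

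> *By how much can the best row–column metric, or the best Kronecker metric, reduce the restricted condition number?*

We answer it up to constants for Gaussian measurements with $(1+\epsilon)d\le m\le d^{1/\epsilon}$. The *gain* of a family of metrics is the largest fraction by which its members reduce the logarithm of the restricted condition number. With $n=\max\{n_1,n_2\}$ large, the following statements hold with high probability.

- *A general limit.* Every $K$-parameter family in the sense of Definition 2.1, with $K\ge\sqrt d$, has gain $O((K/d^2)^{2/5})$. This covers all linear spaces of metrics, as well as the nonlinear families of PRGD and Shampoo. Among such families, a constant gain requires $\Omega(d^2)$ parameters, the order used by Gauss–Newton.
- *Matching examples.* Row weights that take only two values achieve gain $\Omega((nr^2)^{-2/5})$. A full left factor achieves $\Omega(r^{-4/5})$. So the limit is attained in both families at every rank.
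- *Metrics that depend on the iterate.* When $r\gg\log n$, there is an error direction that no row–column metric and step size contract appreciably better than RGD in one linearized step, even if they are chosen for that direction.

Testing against a projector onto extreme eigenvectors is an idea from [13, 16]. The sharp exponent needs a second ingredient: a metric pays a cost quadratic in its distance from the canonical one. We prove this uniformly over the family, and we construct metrics whose first-order benefit exceeds that cost. To our knowledge, neither order was known before.

The results do not cover matrix completion, where [3] reports its largest speedups. Nor do they bound the combined effect of varying metrics or step sizes over many steps. Our examples use extreme eigenvectors of the restricted operator, so they establish sharpness and are not proposed as fast algorithms.

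Section 2 defines the families of metrics. Section 3 states the main results and proves the limits. Section 4 constructs the examples, and Section 5 lists open questions.

Throughout, $n=n_1\ge n_2\ge r\ge1$, so that $nr\le d\le 2nr$ and $d\le n^2$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\tau(F)=\operatorname{tr}(F)/N$ for an $N\times N$ matrix $F$. For a random matrix, $\|F\|_{L^p}=(\mathbb E\|F\|^p)^{1/p}$. By Markov's inequality, $\|F\|\le e\|F\|_{L^p}$ with probability at least $1-e^{-p}$. The constants $c,C>0$ depend only on $\epsilon$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. "With high probability" means with probability at least $1-Cd^{-10}$.

## 2 Algorithms and Metrics

### 2.1 Preconditioned Riemannian Gradient Descent near the Solution

Let $X=U\Sigma V^T$ be a compact SVD. The tangent space at $X$ is
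$$\mathbb T=\{UY_2^T+Y_1V^T:\ Y_1\in\mathbb R^{n_1\times r},\ Y_2\in\mathbb R^{n_2\times r}\}.$$
Let $\mathcal P_{\mathbb T}$ be its orthogonal projector. We identify operators on $\mathbb T$ with $d\times d$ matrices through an orthonormal basis, and put $H=\mathcal P_{\mathbb T}\mathcal A^*\mathcal A\mathcal P_{\mathbb T}$.

For a positive definite weighting operator $\mathcal W$ on $\mathbb R^{n_1\times n_2}$, one step of PRGD is
$$X_{t+1}=\mathcal H_r\big(X_t-\alpha\,\widetilde{\mathcal P}_t\mathcal W^{-1}\mathcal A^*(\mathcal AX_t-y)\big).$$
Here $\mathcal H_r$ is the truncated SVD, and $\widetilde{\mathcal P}_t$ is the $\mathcal W$-orthogonal projector onto the tangent space at $X_t$. The choice $\mathcal W=\mathcal I$ gives RGD.

On $\mathbb T$, the metric is represented by $M=\mathcal P_{\mathbb T}\mathcal W\mathcal P_{\mathbb T}$. At $X_t=X$ the gradient vanishes, $\widetilde{\mathcal P}_t\mathcal W^{-1}=M^{-1}\mathcal P_{\mathbb T}$, and the derivative of $\mathcal H_r$ is $\mathcal P_{\mathbb T}$. For fixed $\mathcal W$ and $\alpha$, the step therefore linearizes to $I-\alpha M^{-1}H$. The restricted condition number, and the spectral radius at the best step size, are
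$$\chi(M)=\frac{\lambda_{\max}(M^{-1}H)}{\lambda_{\min}(M^{-1}H)},\qquad \mu(M)=\frac{\chi(M)-1}{\chi(M)+1}=\tanh\big(\tfrac12\log\chi(M)\big).\tag{2.1}$$
The gain of a set $\mathcal F$ of metrics is
$$\Gamma(\mathcal F)=1-\inf_{M\in\mathcal F}\frac{\log\chi(M)}{\log\chi(I)}.$$
The infimum is taken after $\mathcal A$ is drawn, so it covers every data-driven rule for choosing a member of $\mathcal F$.

### 2.2 Families of Metrics

We consider three families.

- *Row–column metrics* $\mathcal F_{\rm rc}$. Here $\mathcal WZ=LZR$ with $L,R$ positive diagonal. Every weighting produced by the algorithm of [3] has this form.
- *Kronecker metrics* $\mathcal F_{\rm kr}$. Here $\mathcal WZ=LZR$ with $L,R$ positive definite.
- *Entrywise metrics* $\mathcal F_{\rm en}$. Here $(\mathcal WZ)_{ij}=w_{ij}Z_{ij}$ with arbitrary $w_{ij}>0$.

The next definition isolates the two properties that we need.

**Definition 2.1.** Let $\mathcal F$ be a set of positive definite operators on $\mathbb T$ that is closed under positive scaling and does not depend on $\mathcal A$. It is a *$K$-parameter family* if the following hold.

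1. It lies in the image of a polynomial map of degree at most two on $\mathbb R^K$.
2. For all $\rho>0$ and $0<u\le1$, the set $\mathcal F_\rho=\{M\in\mathcal F: I\preceq M\preceq(1+\rho)I\}$ can be covered by at most $(12(1+\rho)/u)^K$ sets of spectral-norm diameter at most $u\rho$.

**Lemma 2.2.** A cone of metrics inside a fixed linear space of dimension at most $K$ is a $K$-parameter family. In particular, $\mathcal F_{\rm en}$ is one with $K=n_1n_2$. So are $\mathcal F_{\rm rc}$, with $K=n_1+n_2$, and $\mathcal F_{\rm kr}$, with $K=\binom{n_1+1}2+\binom{n_2+1}2$.

*Proof.* The first property is clear in each case. In a normed space of dimension at most $K$, a ball of radius $\rho$ is covered by $(3\rho/\xi)^K$ balls of radius $\xi\le\rho$. Since $\mathcal F_\rho$ has diameter at most $\rho$, this settles the linear case.

Now let $M\in\mathcal F_\rho$ come from $(L,R)$, and let $u_1,v_1$ be the first columns of $U,V$. Move a scalar from $R$ to $L$ so that $v_1^TRv_1=1$. Testing $M$ on the tangent vectors $xv_1^T$ gives $I\preceq L\preceq(1+\rho)I$. Testing it on $u_1z^T$ then gives $(1+\rho)^{-1}I\preceq R\preceq(1+\rho)I$. Hence $\max\{\|L-I\|,\|R-I\|\}\le\rho$. On this $K$-dimensional ball,
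$$\|M-M'\|\le(1+\rho)\big(\|L-L'\|+\|R-R'\|\big).$$
It remains to take $\xi=u\rho/(4(1+\rho))$. ∎

## 3 Limits of Preconditioning

We work under the following assumption for the rest of the paper.

**Assumption G.** The matrix $X$ is deterministic, and the entries of the $A_i$ are independent $N(0,1/m)$ variables. For a fixed $\epsilon\in(0,1)$ we have $(1+\epsilon)d\le m\le d^{1/\epsilon}$, and $n$ is sufficiently large in terms of $\epsilon$. We put $\sigma=\sqrt{d/m}$.

Nothing is assumed about the rank, the coherence or the condition number of $X$.

**Theorem 3.1 (Optimal gain).** Under Assumption G, with high probability,
$$\Gamma(\mathcal F_{\rm rc})\asymp(nr^2)^{-2/5},\qquad \Gamma(\mathcal F_{\rm kr})\asymp r^{-4/5},\qquad \Gamma(\mathcal F_{\rm en})\le Cr^{-4/5}.$$

Lemma 3.4 below shows that $\log\chi(I)\le C$. By (2.1), the same three estimates therefore hold for $1-\inf_M\mu(M)/\mu(I)$, the relative improvement of the local rate by a fixed metric. Row–column weights thus give a vanishing improvement as $n\to\infty$, at every rank. Kronecker metrics give a constant improvement at fixed rank, which decays as the rank grows. The case $n_2=r=1$ says that the best diagonal scaling of an $n\times n$ Wishart matrix has gain of order $n^{-2/5}$.

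The upper bounds are instances of a general result.

**Theorem 3.2 (Two-fifths bound).** Under Assumption G, let $\mathcal F$ be a $K$-parameter family with $\sqrt d\le K\le d^2$. With high probability,
$$\Gamma(\mathcal F)\le C\,(K/d^2)^{2/5},$$
and every $M\in\mathcal F$ with $\chi(M)\le\chi(I)$ satisfies
$$d^{-1/2}\,\|M/\tau(M)-I\|_F\le C\sigma\,(K/d^2)^{1/5}.$$

For $K>d^2$ the bound on $\Gamma$ is trivial. The second statement says that a metric from a small family makes the conditioning worse unless it is nearly scalar.

Spectral deflation gives a useful comparison. A rank-$j$ modification of $I$ uses about $K=jd$ parameters. By the min–max principle and Lemma 3.4, its gain is $O((j/d)^{2/3})=O((K/d^2)^{2/3})$ when $j\ge d^{1/20}$. Row–column and Kronecker metrics attain the better exponent $2/5$.

The last result of this section lets the metric be tuned to the current error. The step size is absorbed into $M$.

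**Proposition 3.3.** In the setting of Theorem 3.2, with high probability there is a $Z\in\mathbb T$ with $\|Z\|_F=1$ such that
$$\|Z-M^{-1}HZ\|_F^2\ge\mu(I)^2\Big(1-\frac{CK\log d}{d}\Big)\qquad\text{for all }M\in\mathcal F.$$
For $\mathcal F_{\rm rc}$, the last factor is at least $1-C(\log n)/r$.

Section 3.1 collects the lemmas, and Sections 3.2 and 3.3 prove Theorem 3.2 and Proposition 3.3. The proof of Theorem 3.1 is completed in Section 4.

### 3.1 Supporting Lemmas

The matrix $H$ is a $d\times d$ Wishart matrix. Its eigenvector matrix, with random signs, is Haar distributed and independent of its eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

**Lemma 3.4.** With high probability, $c\le\lambda_d\le\lambda_1\le C$ and
$$\lambda_1-\lambda_j\asymp\lambda_{d+1-j}-\lambda_d\asymp\sigma(j/d)^{2/3}\qquad\text{for all } d^{1/20}\le j\le d.\tag{3.1}$$
In particular, $\chi(I)-1\asymp\log\chi(I)\asymp\sigma$.

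*Proof.* The Marchenko–Pastur law has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\sigma^2x)$ between $\lambda_\pm=(1\pm\sigma)^2$. Let $\bar\lambda_j\in[\lambda_-,\lambda_+]$ have mass $j/d$ to its right. The rigidity theorem [4, Theorem 2.10] applies at both edges when $\log m\asymp\log d$ and $m/d$ is bounded away from one. In our normalization it gives, with probability at least $1-d^{-10}$,
$$\max_j|\lambda_j-\bar\lambda_j|\le\sigma d^{-2/3+1/100}.$$
The support has length $4\sigma$, and $x\asymp1$ on it. Integrating the density gives $\lambda_+-\bar\lambda_j\asymp\bar\lambda_{d-j}-\lambda_-\asymp\sigma(j/d)^{2/3}$. For $j\ge d^{1/20}$, these distances are at least $c\sigma d^{-2/3+1/30}$ and dominate the error. ∎

The next lemma is a standard consequence of VC theory.

**Lemma 3.5.** Let $\Phi$ be a polynomial map of degree at most $\ell\ge1$ from $\mathbb R^K$ to a Euclidean space. For $0<u\le1$, the unit vectors $\Phi(x)/\|\Phi(x)\|$ with $\Phi(x)\neq0$ have a $u$-net of size at most $(C/u)^{CK\log(2\ell)}$.

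*Proof.* Consider the half-spaces $\{w:\langle\Phi(x),w\rangle>0\}$. By Warren's bound, $N\ge K$ polynomials of degree at most $\ell$ in $K$ variables have at most $(8e\ell N/K)^K$ sign patterns [7]. So these half-spaces have VC dimension $v\le CK\log(2\ell)$.

By Haussler's theorem [10], under any probability measure, at most $e(v+1)(2e/\delta)^v$ sets from such a class can have pairwise symmetric differences of measure more than $\delta$. Under the standard Gaussian measure, the symmetric difference of two of our half-spaces has measure equal to the angle between their normals divided by $\pi$. Take $\delta=u/\pi$. ∎

We use the following identity twice. Let $G\in\mathbb R^{N\times j}$ be standard Gaussian with $j\le N$, and let $\Pi$ be the projector onto its range. Then $\Pi$ is a uniformly random projector of rank $j$, and
$$\mathbb E[GG^T\mid\Pi]=N\Pi.\tag{3.2}$$
Indeed, $Q=G(G^TG)^{-1/2}$ is independent of $G^TG$, while $GG^T=Q(G^TG)Q^T$ and $\mathbb E\,G^TG=NI$.

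**Lemma 3.6.** Let $\mathcal F$ be a $K$-parameter family and let $0<\rho\le C$. For $M\in\mathcal F_\rho$, put
$$B=(M-\tau(M)I)/\rho,\qquad s=\|B\|_F/\sqrt d.$$
Let $\Pi$ be a uniformly random projector of rank $k$ in $\mathbb R^d$, and let $\zeta=K/(kd)$. With probability at least $1-2e^{-K}$, all $M\in\mathcal F_\rho$ satisfy
$$\Big|\frac{\operatorname{tr}(B\Pi)}k\Big|+\Big|\frac{\operatorname{tr}(B^2\Pi)}k-s^2\Big|\le C\big(s\sqrt\zeta+\zeta\big).$$

*Proof.* For symmetric $F$, let $\xi(F)=\operatorname{tr}(F\Pi)/k-\tau(F)$. By (3.2) and Jensen's inequality,
$$\mathbb Ee^{tkd\,\xi(F)}\le\mathbb Ee^{t(\operatorname{tr}(G^TFG)-k\operatorname{tr}F)}\le e^{2kt^2\|F\|_F^2}\qquad\text{for }|t|\le\frac1{4\|F\|}.$$
Since $\xi$ is linear, its increments satisfy
$$\mathbb P\big(|\xi(F)-\xi(F')|>\sqrt x\,d_2(F,F')+x\,d_1(F,F')\big)\le2e^{-x}\qquad(x\ge0),$$
where $d_2(F,F')=C\|F-F'\|_F/(d\sqrt k)$ and $d_1(F,F')=C\|F-F'\|/(kd)$.

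For such a process on an index set containing $0$, chaining [5, Theorem 3.5] gives, with probability at least $1-e^{-K}$,
$$\sup|\xi|\le C\Big(\int_0^\infty\!\!\sqrt{\log N_2(u)}\,du+\int_0^\infty\!\!\log N_1(u)\,du+\sqrt K\,\Delta_2+K\Delta_1\Big).\tag{3.3}$$
Here $N_i$ and $\Delta_i$ are the covering numbers and the diameter of the index set in $d_i$.

Fix $p\in\{1,2\}$, put $\varrho=\sqrt{\zeta d}$, and take the index set
$$\{tB^p:\ M\in\mathcal F_\rho,\ 0\le t\le1,\ t\|B^p\|_F\le\varrho\}.$$
We have $\|B\|\le1$, and $M\mapsto B^p$ is $(4/\rho)$-Lipschitz on $\mathcal F_\rho$ in the spectral norm. By Definition 2.1, the index set has spectral-norm $u$-nets of size $(C/u)^{K+1}$. Also, $B^p$ is a polynomial of degree at most four in the parameters. By Lemma 3.5, the index set has Frobenius $u\varrho$-nets of size $(C/u)^{CK}$. The right side of (3.3) is therefore at most
$$C\Big(\frac{\varrho\sqrt K}{d\sqrt k}+\frac K{kd}\Big)=2C\zeta.$$
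Taking $t=\min\{1,\varrho/\|B^p\|_F\}$ and using $\|B^p\|_F\le s\sqrt d$, we get $|\xi(B^p)|\le C(\zeta+s\sqrt\zeta)$. Finally, $\tau(B)=0$ and $\tau(B^2)=s^2$. ∎

### 3.2 Proof of Theorem 3.2

Put $\eta=(K/d^2)^{2/5}$ and $k=\lceil d\eta^{3/2}\rceil$. Then
$$d^{1/10}\le k\le d,\qquad \zeta=\frac K{kd}\le\eta,\qquad (k/d)^{2/3}\le2\eta.$$
Let $\Pi_+$ and $\Pi_-$ project onto the top $k$ and the bottom $k$ eigenvectors of $H$. We work on the event of Lemma 3.4, on which $\chi(I)^2\le1+\rho$ for a deterministic $\rho\asymp\sigma$. We also assume the conclusion of Lemma 3.6 for this $\rho$ and both projectors.

Let $M\in\mathcal F$ satisfy $\chi(M)\le\chi(I)$; other metrics have negative gain. Let $a$ and $b$ be the smallest and largest eigenvalues of $M^{-1}H$, so that $aM\preceq H\preceq bM$. Then $\lambda_{\max}(M)/\lambda_{\min}(M)\le\chi(M)\chi(I)\le1+\rho$. After rescaling, we may assume that $M\in\mathcal F_\rho$. It follows that
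$$\lambda_1/b,\ \ \lambda_d/a\ \in[1,1+\rho].\tag{3.4}$$

With $B$ and $s$ as in Lemma 3.6, define
$$D_+=\frac{M-H/b}\rho=B+\beta_+I+E_+,\qquad D_-=\frac{H/a-M}\rho=-B+\beta_-I+E_-,$$
where
$$\beta_+=\frac{\tau(M)-\lambda_1/b}\rho,\quad E_+=\frac{\lambda_1I-H}{b\rho},\qquad \beta_-=\frac{\lambda_d/a-\tau(M)}\rho,\quad E_-=\frac{H-\lambda_dI}{a\rho}.$$
By (3.4) and $\lambda_1/\lambda_d\le1+\rho$, we have $0\preceq D_\pm\preceq(2+\rho)I$. By (3.1), $\|E_\pm\Pi_\pm\|\le C\eta$.

Fix either sign and write $\langle F\rangle=\operatorname{tr}(F\Pi_\pm)/k$. We estimate $\langle D_\pm^2\rangle$ in two ways.

- *Upper estimate.* Since $D_\pm^2\preceq(2+\rho)D_\pm$,
$$\langle D_\pm^2\rangle\le(2+\rho)\big(\beta_\pm+|\langle B\rangle|+C\eta\big).$$
- *Lower estimate.* Since $\langle D_\pm^2\rangle=\|D_\pm\Pi_\pm\|_F^2/k$,
$$\langle D_\pm^2\rangle\ge\tfrac12\big\langle(\pm B+\beta_\pm I)^2\big\rangle-C\eta^2\ge\tfrac12\big(\langle B^2\rangle-\langle B\rangle^2\big)-C\eta^2.$$

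We combine them, use $|\langle B\rangle|\le1$, and apply Lemma 3.6:
$$\beta_\pm\ge cs^2-C(s\sqrt\eta+\eta)\ge\tfrac c2s^2-C'\eta.$$
By (3.4) and the mean value theorem, there is a $z\in[1,1+\rho]$ with
$$\log\chi(M)-\log\chi(I)=\log\frac{\lambda_d}a-\log\frac{\lambda_1}b=\frac{\rho(\beta_++\beta_-)}z\ge\rho\,(cs^2-C\eta).$$
Since $\log\chi(I)\asymp\rho$, this gives $\Gamma(\mathcal F)\le C\eta$. The left side is nonpositive, so also $s^2\le C\eta$. The second claim follows because $d^{-1/2}\|M/\tau(M)-I\|_F\le\rho s$. ∎

### 3.3 Proof of Proposition 3.3

Let $q_1,q_d$ be the extreme unit eigenvectors of $H$, and set
$$Z=\frac{\sqrt{\lambda_d}\,q_1+\sqrt{\lambda_1}\,q_d}{\sqrt{\lambda_1+\lambda_d}},\qquad g=\frac{\sqrt{\lambda_1}\,q_1+\sqrt{\lambda_d}\,q_d}{\sqrt{\lambda_1+\lambda_d}}.$$
This $Z$ is the classical extremal vector for the Kantorovich inequality. The vector $HZ$ is a positive multiple of $g$, and $Z=\sqrt{1-\mu(I)^2}\,g+\mu(I)f$, where $(g,f)$ is a uniformly random orthonormal pair.

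Condition on $g$, and let $P$ project onto $g^\perp$. For $M\in\mathcal F$, the vector $z=PM^{-1}HZ$ is a positive multiple of $P\operatorname{adj}(M)g$, which is a polynomial of degree at most $2d$ in the parameters. The process $w\mapsto\langle f,w\rangle$ has sub-Gaussian increments of size $C\|w-w'\|/\sqrt d$. By Lemma 3.5 and (3.3) with $d_1=0$, with probability at least $1-e^{-K}$, every such $z\ne0$ satisfies
$$\langle f,z/\|z\|\rangle^2\le CK(\log d)/d.$$
Now $\|Z-M^{-1}HZ\|_F^2\ge\|\mu(I)f-z\|^2\ge\mu(I)^2\big(1-\langle f,z/\|z\|\rangle^2\big)$, and the case $z=0$ is immediate. For $\mathcal F_{\rm rc}$ we have $K/d\le2/r$. ∎

## 4 Construction of Order-Optimal Metrics

We now show that both limits are attained with $R=I$.

**Theorem 4.1 (Matching examples).** Under Assumption G, the following hold with high probability.

1. There is a positive diagonal $L$, with at most two distinct diagonal entries, such that the metric $\langle LZ,Y\rangle$ has gain at least $c(nr^2)^{-2/5}$.
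2. There is a positive definite $L$ such that this metric has gain at least $cr^{-4/5}$.

Roughly, the first construction gives a row the larger weight when it carries more of the mass of the top $k$ eigenvectors of $H$ than of the bottom $k$.

The theorem concerns only the law of $H$, which we realize as follows. Fix $d^{1/20}\le k\le d/4$. Let $G\in\mathbb R^{d\times2k}$ be standard Gaussian and let $O$ be a Haar orthogonal matrix of size $d-2k$. Take $G$, $O$ and the eigenvalues to be independent. Put
$$Q=[Q_+\ \ Q_-]=G(G^TG)^{-1/2},\qquad J=\operatorname{diag}(I_k,-I_k),$$
and let $Q_\perp=Q_\perp(G)$ complete $Q$ to an orthonormal basis. The matrix $[Q_+\ \ Q_\perp O\ \ Q_-]$ is Haar distributed, and we take it as the eigenvector matrix of $H$.

### 4.1 Supporting Lemmas

We use the following bound of Koltchinskii and Lounici [12, Corollary 2], in the form obtained by integrating its tail. If $g_1,\dots,g_j$ are independent $N(0,\Omega)$ vectors and $p\ge1$, then
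$$\Big\|\sum_{i\le j}(g_ig_i^T-\Omega)\Big\|_{L^p}\le C\psi_j,\qquad \psi_j:=\sqrt{j\|\Omega\|h}+h,\quad h:=\operatorname{tr}\Omega+p\|\Omega\|.\tag{4.1}$$

**Lemma 4.2.** Let $F$ be a fixed symmetric $N\times N$ matrix with $\|F\|\le1$, and let $\Omega\succeq0$ be fixed and of matching size.

(a) If $Y$ is standard Gaussian with $N$ rows, then $\|\Omega^{1/2}(Y^TFY-\operatorname{tr}(F)I)\Omega^{1/2}\|_{L^p}\le C\psi_N$.

(b) If $\Pi$ is a uniformly random projector of rank $j$ in $\mathbb R^N$, then $\|\Omega^{1/2}(N\Pi-jI)\Omega^{1/2}\|_{L^p}\le C\psi_j$.

(c) If $O$ is Haar orthogonal of size $N$, then $\|\Omega^{1/2}(O^TFO-\tau(F)I)\Omega^{1/2}\|_{L^p}\le C\psi_N/N$.

*Proof.* Part (b) follows from (3.2), Jensen's inequality and (4.1). In (a) and (c), we may take $F$ diagonal. The left sides are convex in $F$, so we may further assume that its diagonal entries are $\pm1$. The matrix in (a) is then a difference of two sums of the form (4.1). In (c), $O^TFO-\tau(F)I=2(\Pi-jI/N)$ for some $j\le N$, and (b) applies. ∎

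The next lemma shows that it suffices to control the metric on the $2k$ extreme eigenvectors.

**Lemma 4.3.** Let $B=B(G)$ be symmetric with $\operatorname{tr}B=0$ and $\|B\|\le1$, and fix $0<\gamma\le(k/d)^{1/3}$. There is a $t\in(0,\frac12]$ such that, with high probability, the inequalities
$$Q_+^TBQ_+\succeq\gamma I,\qquad Q_-^TBQ_-\preceq-\gamma I\tag{4.2}$$
imply that $M=I+\sigma tB$ has gain at least $c\gamma^2$.

*Proof.* Put $\eta=(k/d)^{2/3}$, $t=c_1\gamma$ and $\delta=t\gamma/2$, where $c_1>0$ is a small constant. Condition on $G$, and on eigenvalues that satisfy Lemma 3.4. Let $E=(I-H/\lambda_1)/\sigma$. We claim that
$$E-\delta I+tB\succeq0.\tag{4.3}$$

Work in the eigenbasis of $H$, with blocks $+,0,-$ of sizes $k$, $N=d-2k$ and $k$. The matrix $E$ is diagonal with entries $e_j\ge0$, and $e_j\ge c(j/d)^{2/3}$ for $j>k$. Let $\Omega=E_{00}^{-1}$. Then
$$\|\Omega\|\le C/\eta,\qquad \operatorname{tr}\Omega\le C\sum_{j\le d}(d/j)^{2/3}\le Cd,\qquad k\|\Omega\|\le Cd.$$
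So with $p=k$ we have $h\le Cd$ in (4.1). The following two estimates hold with probability at least $1-2e^{-k}$ over $O$.

- *The middle block.* We have $B_{00}=O^T(Q_\perp^TBQ_\perp)O$, and $|\operatorname{tr}B_{00}|\le2k$ because $\operatorname{tr}B=0$. Lemma 4.2(c) gives
$$\|\Omega^{1/2}B_{00}\Omega^{1/2}\|\le C\psi_N/N+2k\|\Omega\|/N\le C/\sqrt\eta.$$
- *The mixed blocks.* The matrix $Y=[B_{0+}\ \ B_{0-}]=O^TQ_\perp^TBQ$ satisfies $YY^T\preceq\Pi$ for a uniformly random projector $\Pi$ of rank $2k$. Lemma 4.2(b) gives
$$\|\Omega^{1/2}Y\|^2\le(2k\|\Omega\|+C\psi_{2k})/N\le C.$$

For $z=(z_+,z_0,z_-)$, define $w\ge0$ by $w^2=z_0^TE_{00}z_0+z_-^TE_{--}z_-$. Then $\|z_-\|\le Cw$ and $\|z_0\|\le Cw/\sqrt\eta$. The two estimates, together with $\|B\|\le1$ and (4.2), give
$$z^TBz\ge\gamma\|z_+\|^2-C\|z_+\|w-Cw^2/\sqrt\eta.$$
Consequently,
$$z^T(E-\delta I+tB)z\ge\Big(1-\frac{C\delta}\eta-\frac{Ct}{\sqrt\eta}\Big)w^2-Ct\|z_+\|w+\frac{t\gamma}2\|z_+\|^2.$$
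Since $\gamma\le\sqrt\eta$, a small $c_1$ makes the bracket at least $1/2$ and ensures $C^2t^2\le t\gamma$. The quadratic form on the right is then nonnegative, which proves (4.3).

The same argument applies to $(H/\lambda_d-I)/\sigma$ and $-B$, with the order of the eigenvalues reversed. The two conclusions read
$$H/\lambda_1\preceq M-\sigma\delta I,\qquad H/\lambda_d\succeq M+\sigma\delta I.$$
As $M\preceq2I$, we obtain $\lambda_d(1+\sigma\delta/2)M\preceq H\preceq\lambda_1(1-\sigma\delta/2)M$. Thus $\log\chi(M)\le\log\chi(I)-\sigma\delta$, and the lemma follows from $\log\chi(I)\le C\sigma$. ∎

It remains to achieve (4.2) by acting on rows. Extend the columns of $V$ to an orthonormal basis $v_1,\dots,v_{n_2}$ of $\mathbb R^{n_2}$. As a basis of $\mathbb T$, take the products of the standard basis vectors of $\mathbb R^n$ with $v_1^T,\dots,v_r^T$, followed by the products of the columns of $U$ with $v_{r+1}^T,\dots,v_{n_2}^T$. For symmetric $S\in\mathbb R^{n\times n}$, the form $\langle SZ,Y\rangle$ on $\mathbb T$ then has the matrix
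$$\widehat S=S^{\oplus r}\oplus(U^TSU)^{\oplus(n_2-r)}.\tag{4.4}$$
Split the rows of $G$ accordingly into blocks $G_1,\dots,G_r\in\mathbb R^{n\times2k}$ and a remainder $G'$.

Set $\theta=(n/d^2)^{1/5}$ in the *diagonal case* and $\theta=(n^2/d^2)^{1/5}$ in the *full case*. For a constant $c_0\in(0,\frac14]$ to be chosen, let $k=\lfloor c_0d\theta^3\rfloor$. In both cases $\theta\le1$, and for large $n$,
$$d^{1/20}\le k\le c_0n,\qquad \sqrt{dk}\le\sqrt{c_0}\,d\theta^{3/2}\le\sqrt{c_0}\,d\theta.\tag{4.5}$$

**Lemma 4.4.** There are a number $\omega\ge cd\theta$ and a symmetric matrix $S=S(G_1,\dots,G_r)$ with $\|S\|\le1$ such that, with probability at least $1-Ce^{-k}$,
$$\Big\|\sum_{a=1}^r\big(G_a^TSG_a-\operatorname{tr}(S)I\big)-\omega J\Big\|\le C\sqrt{c_0}\,\omega.\tag{4.6}$$
In the diagonal case, $S$ is diagonal with entries $\pm1$. The constants $c,C$ do not depend on $c_0$.

*Proof. The diagonal case.* Let $Y_i\in\mathbb R^{r\times2k}$ consist of the $i$-th rows of $G_1,\dots,G_r$. Put
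$$x_i=\operatorname{tr}(Y_iJY_i^T),\qquad S_{ii}=\operatorname{sign}x_i.$$
The sum in (4.6) equals $\sum_{i\le n}S_{ii}(Y_i^TY_i-rI)$, and its terms are independent and identically distributed.

The mean of one term is invariant under conjugation by $O(k)\times O(k)$, and it changes sign when the two groups of $k$ coordinates are exchanged. It therefore equals $\alpha J$ for some $\alpha$. Pairing with $J$ gives $2k\alpha=\mathbb E|x_1|$. Since $x_1$ is a difference of two independent chi-squared variables with $rk$ degrees of freedom, its second and fourth moments give $\mathbb E|x_1|\asymp\sqrt{rk}$. Also $rk\le(d/n)d\theta^3=\theta^{-2}$. Hence
$$\omega:=n\alpha\ge cd/\sqrt{rk}\ge cd\theta.$$

For a unit vector $z$, the variable $S_{ii}(\|Y_iz\|^2-r)$ has sub-exponential norm at most $C\sqrt r$. Apply Bernstein's inequality on a $\frac14$-net of the unit sphere of $\mathbb R^{2k}$, which has at most $9^{2k}$ points. With probability at least $1-2e^{-k}$, the left side of (4.6) is at most $C\sqrt r(\sqrt{nk}+k)\le C\sqrt{dk}$. Now use (4.5).

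*The full case.* For $\Lambda\subseteq\{1,\dots,r\}$, let $W_\Lambda=\sum_{a\in\Lambda}G_aJG_a^T$, and let $W$ be the full sum. Since $\operatorname{tr}J=0$ and $n=d\theta^{5/2}$, Lemma 4.2(a) with $\Omega=I_n$ gives
$$\|W_\Lambda\|_{L^n}\le C(\sqrt{nrk}+n)\le\nu/e,\qquad \nu:=C_1d\theta^{3/2},\tag{4.7}$$
for a suitable constant $C_1$. Define $S=W/\nu$ if $\|W\|\le\nu$, and $S=0$ otherwise. The second alternative has probability at most $e^{-n}$. Put $\omega=rn^2/\nu$, so that $\omega\ge d\theta/(2C_1)$.

We expand
$$\sum_a\big(G_a^TWG_a-\operatorname{tr}(W)I\big)=\sum_{a,b}\Psi_{ab},\qquad \Psi_{ab}=G_a^TG_bJG_b^TG_a-\operatorname{tr}(G_bJG_b^T)I.$$

- *Terms with $a=b$.* Write $G_a^TG_a=nI+\Delta_a$. By (4.1), $\|\Delta_a\|_{L^{2k}}\le C\sqrt{nk}$. Moreover,
$$\Psi_{aa}-n^2J=n(\Delta_aJ+J\Delta_a)+\Delta_aJ\Delta_a-\operatorname{tr}(J\Delta_a)I.$$
Since $|\operatorname{tr}(J\Delta_a)|\le2k\|\Delta_a\|$ and $k\le n$, we get $\|\sum_a\Psi_{aa}-rn^2J\|_{L^k}\le Crn^2\sqrt{k/n}$.
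- *Terms with $a\ne b$.* We use the usual decoupling by a random partition. The sum of these terms is four times the average, over all subsets $\Lambda$, of
$$\sum_{a\notin\Lambda}\big(G_a^TW_\Lambda G_a-\operatorname{tr}(W_\Lambda)I\big).$$
Here $W_\Lambda$ is independent of the $G_a$ with $a\notin\Lambda$. Condition on it, apply Lemma 4.2(a) with $\Omega=I_{2k}$, and then use (4.7). This bounds the $L^k$ norm by $C\nu\sqrt{dk}$.

Divide by $\nu$ and use Markov's inequality. With probability at least $1-2e^{-k}$, the left side of (4.6) is at most $C(\omega\sqrt{k/n}+\sqrt{dk})$. Again (4.5) finishes the proof. ∎

### 4.2 Proofs of Theorems 4.1 and 3.1

*Proof of Theorem 4.1.* Take $S$ and $\omega$ from Lemma 4.4, and set
$$B=\tfrac12\big(\widehat S-\tau(\widehat S)I\big).$$
This matrix is a function of $G$, is traceless, and has norm at most one.

Let $S'$ be the second summand in (4.4). It is independent of $G'$. By Lemma 4.2(a), with probability at least $1-2e^{-k}$,
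$$\|G'^TS'G'-\operatorname{tr}(S')I\|\le C\sqrt{dk},\qquad\|G^TG-dI\|\le C\sqrt{dk}.$$
Together with (4.5) and (4.6), these give $\|2G^TBG-\omega J\|\le C\sqrt{c_0}\,\omega$. They also give
$$\|Q-G/\sqrt d\|=\|I-(G^TG/d)^{1/2}\|\le C\sqrt{k/d}\le C\sqrt{c_0}\,\omega/d.$$
Therefore
$$\Big\|Q^TBQ-\frac\omega{2d}J\Big\|\le C\sqrt{c_0}\,\frac\omega d\le\frac\omega{4d},$$
once $c_0$ is fixed small enough. So (4.2) holds with $\gamma=\min\{\omega/(4d),(k/d)^{1/3}\}\ge c\theta$.

By Lemma 4.3, the metric $M=I+\sigma tB$ has gain at least $c\theta^2$ with high probability. By (4.4), $M=\widehat L$ for the positive definite matrix
$$L=I+\tfrac12\sigma t\,\big(S-\tau(\widehat S)I\big).$$
In the diagonal case, $L$ has at most two distinct diagonal entries and $\theta^2\asymp(nr^2)^{-2/5}$. In the full case, $\theta^2\asymp r^{-4/5}$. ∎

*Proof of Theorem 3.1.* The lower bounds are Theorem 4.1. For the upper bounds, apply Theorem 3.2 with the parameter counts of Lemma 2.2, all of which lie in $[\sqrt d,d^2]$ for large $n$. We have $K/d^2\le2/(nr^2)$ for $\mathcal F_{\rm rc}$, and $K/d^2\le2/r^2$ for $\mathcal F_{\rm kr}$ and $\mathcal F_{\rm en}$. ∎

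## 5 Conclusion and Future Direction

Under Assumption G, we determined the order of the best possible reduction of the restricted condition number by row–column metrics and by Kronecker metrics. The exponent comes from balancing two quantities. The $k$ extreme eigenvalues occupy a window of relative width $(k/d)^{2/3}$, while $K$ parameters can move all of them by about $K/(kd)$ once the second-order cost is paid. The two agree at $(K/d^2)^{2/5}$. In particular, for large Gaussian problems, a constant-factor speedup of PRGD cannot be explained by a smaller restricted condition number at the solution.

Several questions remain. We do not know the leading constants, or the exact order of the gain for entrywise metrics. The regime $m/d\to1$ needs a separate analysis, because the lower edge of the spectrum approaches zero. Finally, our proofs rely on rotation invariance. It would be useful to find the corresponding law for matrix completion, where uneven sampling gives row and column weights a real imbalance to correct.
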